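# Shallow Monotone-Value Neural Networks Extrapolate: Near-Efficient Auctions from Random Bundles at Bounded Width and Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Machine learning-powered combinatorial auctions fit a model to a few reported values and then optimize it over all $2^m$ bundles of $m$ items. Monotone-value neural networks (MVNNs) perform well in this role, although the optimizer may select bundles far from the data. We prove that their sign constraints force them to extrapolate. Consider MVNNs with one hidden layer, fixed width and bounded norm, and fix an accuracy $\varepsilon$. With high probability, any two such networks that agree on $O(m^{3/2}\log m)$ random bundles of uniformly random size differ by at most $\varepsilon$ on *every* bundle. No fixed set of $o(m^{3/2})$ bundles has this property for width two and small $\varepsilon$. The dependence on the width is polynomial if single items have sufficiently small weights, and necessarily superpolynomial in general. For bidders with such valuations, we obtain a two-round auction that is nearly efficient and has truthful bidding as an approximate ex-post equilibrium. In contrast, with a second hidden layer or one neuron with mixed-sign weights, beating 50% efficiency by a constant takes exponentially many value queries. Our bounds concern queries, not running time.

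## 1 Introduction

In a *combinatorial auction (CA)*, bidders have values for bundles of indivisible items. There are too many bundles to ask about, so the auctioneer must allocate the items after seeing a tiny part of each value function. For general valuations, finding an efficient allocation requires exponential communication [Nisan and Segal, 2006].

The *machine learning-powered combinatorial auction (MLCA)* of Brero et al. [2021] fills in the missing values with a learned model. Weissteiner et al. [2022] introduced *monotone-value neural networks (MVNNs)* for this purpose. In their experiments, MVNNs predicted better than plain neural networks (NNs) and led to more efficient allocations.

Standard generalization bounds do not explain the step from prediction to efficiency. They control the error on a typical bundle, whereas the efficient allocation may consist of bundles that are exponentially unlikely to be sampled. Monotonicity of the value function does not close this gap either, as Theorem 4 shows.

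In this paper, we show that the *architecture* closes it. For one hidden layer of bounded width and norm, non-negative weights turn accuracy on random bundles into accuracy on all bundles.

### 1.1 Guarantees for ML-based Preference Elicitation

Blum et al. [2004] and Lahaie and Parkes [2004] connected elicitation to query learning. The general reduction of the latter uses demand queries with bundle prices. Brero et al. [2021] bounded the efficiency loss of MLCA in terms of its learning error. They also derived an ex-post equilibrium from two assumptions: that the auction is efficient, and that no bidder can influence the welfare found in her marginal economy. Weissteiner et al. [2023] and Soumalias et al. [2025] improved MVNN-based auctions by adding exploration and demand queries. We know of no earlier polynomial query bound that guarantees near-efficiency for these auctions.

Uniform recovery of unconstrained networks can need exponentially many samples, even for one neuron with a bias [Dong et al., 2021]; see also Berner et al. [2023]. Dong and Ma [2023] obtain polynomial bounds for targets drawn from Gaussian random fields. Extraction algorithms recover non-degenerate networks from queries at real-valued inputs [Milli et al., 2019; Daniely and Granot, 2023].

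Closest to our technique are Chen et al. [2021]. They learn arbitrary one-hidden-layer networks in Gaussian mean square by comparing gradients along a random line and grouping nearly identical neurons. We borrow this idea. In our setting the inputs are binary, so gradients cannot be probed at arbitrarily fine scales, and the error must be small everywhere. We handle the indivisibility with a theorem of Neyman [1982] on pivotal players in weighted voting games.

### 1.2 Our Contribution

1. We prove an *extrapolation inequality* for one-hidden-layer MVNNs of bounded width and norm. For fixed accuracy, it implies that $O(m^{3/2}\log m)$ random bundles determine such a network everywhere. No genericity assumption is needed, and sufficiently small inverse-polynomial errors in the data are tolerated (Section 3).
2. We show that the exponent $3/2$ is optimal for fixed sets of bundles, and that the dependence on the width cannot be polynomial in general. We also show that a second hidden layer or mixed-sign weights make elicitation exponentially hard (Section 4).
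3. For bidders in this class, we prove that a two-round version of MLCA is nearly efficient and approximately incentive compatible. This establishes approximate forms of both assumptions of Brero et al. (Section 5).

## 2 Preliminaries

### 2.1 Formal Model

There are bidders $N=\{1,\dots,n\}$ and items $M=\{1,\dots,m\}$. We identify a bundle with its indicator vector $x\in\mathcal X=\{0,1\}^m$ and write $|x|$ for its size. Bidder $i$ has quasilinear utility and a monotone value function $v_i:\mathcal X\to\mathbb R_+$ with $v_i(\emptyset)=0$. A *value query* asks her for the value of one bundle.

An allocation $a=(a_1,\dots,a_n)$ consists of disjoint bundles. Its welfare is $V(a)=\sum_i v_i(a_i)$, the optimal welfare is $V^*$, and its *efficiency* is $V(a)/V^*$. For $f:\mathcal X\to\mathbb R$, let $\|f\|_\infty=\max_x|f(x)|$.

### 2.2 Shallow MVNNs

Let $z_+=\max(0,z)$ and $\varphi(z)=\min(1,z_+)$. An MVNN is a feed-forward network with activation $\varphi$, non-negative weights, non-positive biases and a linear readout.

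**Definition 1 (Shallow MVNN).** A *shallow MVNN* of width $d$ has the form
$$v(x)=\sum_{r=1}^d c_r\,\varphi(w_r\cdot x-b_r),\qquad c_r,b_r\ge0,\quad w_r\in\mathbb R_+^m .$$
Its *norm* is $\sum_r c_r\|w_r\|_1$ and its *grain* is $\sum_r c_r\|w_r\|_\infty$. We write $\mathcal S(d,\kappa)$ for the functions that have such a representation with width at most $d$, norm at most $1$ and grain at most $\kappa$.

These networks can express both complements and substitutes. The norm sets the scale, so that all values lie in $[0,1]$. The grain measures the weight of single items, and $\kappa=1$ imposes no restriction. If every good comes in at least $s$ copies that carry equal weights, the grain is at most $1/s$.

## 3 Extrapolation of Shallow MVNNs

**Definition 2 (Random bundles).** Under $\mu_t$, each item is included independently with probability $t$. Under $\mu$, we first draw $t$ uniformly from $[0,1]$ and then draw from $\mu_t$. Equivalently, the size of the bundle is uniform, and the bundle is uniform given its size.

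**Choice of distribution.** Varying the size is essential. Under the uniform distribution on $\mathcal X$, exponentially many samples are needed to distinguish $\varphi(|x|/m-3/4)$ from zero.

### 3.1 Theoretical Analysis

Our main theorem bounds the worst-case error by an average error.

**Theorem 1 (Extrapolation).** *For every $\varepsilon\in(0,1/2]$ there is $\kappa_\varepsilon>0$ such that, for all $d,m,\kappa$ and all $v,v'\in\mathcal S(d,\kappa)$,*
$$\|v-v'\|_\infty\le\varepsilon+C\sqrt m\;\mathbb E_{x\sim\mu}\min\{1,\;m\,|v(x)-v'(x)|\}.$$
*Here $C\geq1$ does not depend on $m$. One can take*

1. *$C=O((d/\varepsilon)^{13})$ if $\kappa\le\kappa_\varepsilon d^{-40}$;*
2. *$C=\exp(d^{41}/\kappa_\varepsilon)$ for arbitrary $\kappa$.*

The proof is in Appendix B. We have not optimized the exponents $13$, $40$ and $41$. The constant $\kappa_\varepsilon$ depends on the constants in Neyman's theorem.

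The starting point is an observation that Weissteiner et al. [2022] used to tighten their mixed-integer programs: each neuron is smallest at $\emptyset$ and largest at $M$. Hence, a neuron that switches anywhere switches along *every* chain of bundles from $\emptyset$ to $M$.

Now add the items in random order. If $v-v'$ stays small along this chain, the effects of the switches on the marginal values must cancel. Noticeably different neurons tend to switch at different times. The cancellation must therefore occur among nearly identical neurons, and these also nearly cancel far from the chain.

The difficulty is that one comparatively large item can switch several different neurons at once. We therefore use only switches caused by sufficiently small items, with a threshold that depends on the marginal value under study. Neyman's theorem lets us correct for the discarded switches.

Next, we pass to a finite sample. The proof is in Appendix C.

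**Theorem 2 (Recovery from random bundles).** *Let $\varepsilon,d,\kappa,C$ be as in Theorem 1, and let $\delta\in(0,1)$. There is*
$$q=O\Big(\frac{C\sqrt m}{\varepsilon}\Big(dm\log(2d)\log\frac{Cm}{\varepsilon}+\log\frac1\delta\Big)\Big)$$
*such that a set $Q$ of $q$ independent draws from $\mu$ satisfies, with probability at least $1-\delta$,*
$$\|v-v'\|_\infty\le2\varepsilon+Cm^{3/2}\max_{x\in Q}|v(x)-v'(x)|\qquad\text{for all }v,v'\in\mathcal S(d,\kappa).\tag{1}$$

For fixed $d,\varepsilon,\delta$, this gives $q=O(m^{3/2}\log m)$. One sample serves all value functions in the class, and every training method that finds a fit within the class.

## 4 Limits of Extrapolation

We first examine the parameters of Theorem 2. All proofs for this section are in Appendix D.

**Theorem 3 (Fixed sets of bundles).**

1. *Let $m\ge80$ and $|Q|\le m^{3/2}/500$. Then some $v,v'\in\mathcal S(2,2/m)$ agree on $Q$ and satisfy $\|v-v'\|_\infty\ge1/40$.*
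2. *There is an absolute constant $c>0$ with the following property. Let $m=p^3$ for an integer $p\ge3$, and let $|Q|<e^{p/2}/2$. Then some $v,v'\in\mathcal S(d,2/m)$ with $d=O(p^5)$ agree on $Q$ and satisfy $\|v-v'\|_\infty\ge c$.*

By the first part, Theorem 2 is optimal in $m$ up to the logarithm, however $Q$ is chosen. By the second, $\exp(\Omega(d^{1/5}))$ bundles can be necessary when the grain is not small relative to the width.

We now turn to the architecture. The next bound also covers adaptive mechanisms.

**Theorem 4 (Signs and depth).** *Let $m$ be even. For each class below, every randomized algorithm with $q$ adaptive value queries has expected efficiency at most $\frac12+(q+2)e^{-m/128}$ on some instance with two bidders:*

1. *monotone, normalized value functions as in Definition 1, with width $2$ and norm $4$, except that one neuron has input weights of both signs;*
2. *MVNNs with hidden layers of widths $2$ and $1$, first-layer weights at most $8/m$, and all later weights equal to $1$.*

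Efficiency $1/2$ is achieved by giving $M$ to the bidder who values it more. In both classes, subexponentially many queries thus yield essentially no improvement over this trivial rule.

## 5 Guarantees for an MVNN-powered Iterative CA

We assume that the auctioneer knows $d$, $\kappa$ and $L\ge1$ such that
$$v_i\in L\,v_i(M)\cdot\mathcal S(d,\kappa)\qquad\text{for all }i\in N.\tag{2}$$
The parameter $L$ limits steepness. For example, the norm is at most $L\,v_i(M)$ if every neuron has $\|w_r\|_1\le L$ and is saturated at $M$.

### 5.1 The Mechanism

Fix $\varepsilon\in(0,1)$ and a set $Q$ that satisfies (1) with $\varepsilon/(8nL)$ in place of $\varepsilon$. We use the following version of MLCA.

- **Round 1.** Query every bidder on $Q\cup\{M\}$, and denote her reports by $\hat v_i$. Choose any model $\mathcal A_i\in L\,\hat v_i(M)\cdot\mathcal S(d,\kappa)$ that fits them. If there is none, set $\mathcal A_i=0$.
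- **Round 2.** For $P=N$ and for each $P=N\setminus\{i\}$, find an allocation that maximizes $\sum_{i'\in P}\mathcal A_{i'}(a_{i'})$. Query each bidder in $P$ on her bundle.
- **Outcome.** Maximize the reported welfare over allocations of reported or empty bundles. Bidder $i$ pays $W_{-i}$ minus the others' reported welfare in the chosen allocation. Here $W_{-i}$ is the optimal reported welfare without her.

### 5.2 Efficiency and Incentives

**Theorem 5 (Auction guarantee).** *Under assumption (2), the mechanism asks each bidder at most $|Q|+n+1$ value queries, and the following hold.*

1. *If all bidders are truthful, the efficiency is at least $1-\varepsilon/2$.*
2. *If the others are truthful, no bidder gains more than $\varepsilon V^*$ by any deviation.*

*For fixed $n,d,L,\varepsilon$, one can take $|Q|=O(m^{3/2}\log m)$.*

*Proof.* By (1), a truthful bidder has $\|\mathcal A_i-v_i\|_\infty\le\varepsilon v_i(M)/(4n)\le\varepsilon V^*/(4n)$. Hence, if all bidders in $P$ are truthful, the allocation queried for $P$ is within $\varepsilon V^*/2$ of the optimum for $P$. Taking $P=N$ proves the first claim.

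Suppose all bidders other than $i$ are truthful, and let $V^*_{-i}$ be their optimal welfare. The utility of $i$ is $V(a)-W_{-i}$, where $a$ is the final allocation. Whatever she reports, taking $P=N\setminus\{i\}$ gives
$$V^*_{-i}-\varepsilon V^*/2\le W_{-i}\le V^*_{-i}.$$
Her utility is therefore at most $V^*-V^*_{-i}+\varepsilon V^*/2$. If she is truthful, it is at least $V^*-V^*_{-i}-\varepsilon V^*/2$. The bound on $|Q|$ is Theorem 2. ∎

**Remark 1.** The same proof applies if further query rounds precede the outcome. If $\kappa\le\kappa_{\varepsilon/(8nL)}\,d^{-40}$, the number of queries is polynomial in all of $m,n,d,L$ and $1/\varepsilon$.

## 6 Conclusion

We have shown that shallow MVNNs of bounded width and norm are determined, up to a small additive error on every bundle, by polynomially many random bundles. This gives efficiency and incentive guarantees for an ML-powered auction. It also separates these networks exponentially from plain NNs, even plain NNs that compute monotone functions.

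Our constants are far too large to predict the query counts of real auctions, and we assume that fitting and winner determination are solved exactly. Future work could sharpen the constants, find an efficient fitting algorithm, and determine how much adaptivity saves.

## References

- J. Berner, P. Grohs, F. Voigtlaender. Learning ReLU networks to high uniform accuracy is intractable. *ICLR*, 2023.
- A. Blum, J. Jackson, T. Sandholm, M. Zinkevich. Preference elicitation and query learning. *JMLR* 5, 2004.
- A. Blumer, A. Ehrenfeucht, D. Haussler, M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM* 36, 1989.
- G. Brero, B. Lubin, S. Seuken. Machine learning-powered iterative combinatorial auctions. Working paper, 2021.
- S. Chen, A. Klivans, R. Meka. Efficiently learning any one hidden layer ReLU network from queries. arXiv:2111.04727, 2021.
- A. Daniely, E. Granot. An exact poly-time membership-queries algorithm for extracting a three-layer ReLU network. *ICLR*, 2023.
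- K. Dong, T. Ma. Toward $L_\infty$-recovery of nonlinear functions. arXiv:2305.00322, 2023.
- K. Dong, J. Yang, T. Ma. Provable model-based nonlinear bandit and reinforcement learning. *NeurIPS*, 2021.
- C. G. Esseen. On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie* 5, 1966.
- S. Lahaie, D. Parkes. Applying learning algorithms to preference elicitation. *EC*, 2004.
- S. Lovett, R. Meka. Constructive discrepancy minimization by walking on the edges. *SIAM J. Comput.* 44, 2015.
- S. Milli, L. Schmidt, A. Dragan, M. Hardt. Model reconstruction from model explanations. *FAT\**, 2019.
- V. Mirrokni, M. Schapira, J. Vondrák. Tight information-theoretic lower bounds for welfare maximization in combinatorial auctions. *EC*, 2008.
- A. Neyman. Renewal theory for sampling without replacement. *Ann. Probab.* 10(2):464–481, 1982.
- N. Nisan, I. Segal. The communication requirements of efficient allocations and supporting prices. *J. Econ. Theory* 129, 2006.
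- E. Soumalias, J. Heiss, J. Weissteiner, S. Seuken. Prices, bids, values: One ML-powered combinatorial auction to rule them all. *ICML*, 2025.
- J. Weissteiner, J. Heiss, J. Siems, S. Seuken. Monotone-value neural networks: Exploiting preference monotonicity in combinatorial assignment. *IJCAI*, 2022.
- J. Weissteiner, J. Heiss, J. Siems, S. Seuken. Bayesian optimization-based combinatorial assignment. *AAAI*, 2023.

# Appendix

## A Probabilistic Tools

Give the items independent uniform *arrival times* $U_l\in[0,1]$, and let $x(t)=\{l:U_l\le t\}$. Then $x(t)\sim\mu_t$. For a probability vector $w$ and $b\in(0,1)$, the *pivot* is the item whose arrival first makes $w\cdot x(t)>b$. All constants hidden by $O(\cdot)$ in the appendix are absolute.

**Fact A.1 [Neyman, 1982].** For every $\theta>0$ there are $\delta_0,K_0>0$ with the following property. If $\|w\|_\infty<\delta_0$ and $K_0\|w\|_\infty<b<1-K_0\|w\|_\infty$, then
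$$\sum_l\big|\Pr[l\text{ is the pivot}]-w_l\big|<\theta.$$

**Fact A.2 (Kolmogorov–Rogozin inequality for Bernoulli sums [Esseen, 1966]).** For $D\in\mathbb R^m$, $a\in\mathbb R$ and $\lambda>0$,
$$\Pr\big[|D\cdot x(t)-a|\le\lambda\big]\le O(\lambda)\Big(\min(t,1-t)\sum_l\min(\lambda^2,D_l^2)\Big)^{-1/2}.$$

**Fact A.3.** Let $Z(t)=\sum_lD_l(x_l(t)-t)$ for $t\in[0,1]$. For $b\in[0,1]$, $a>0$ and $0<\beta\le1/2$,
$$\Pr\Big[\sup_{|t-b|\le\beta}|Z(t)-Z(b)|\ge a\Big]\le4\beta\|D\|_2^2/a^2.$$

Indeed, for either sign, $(Z(b\pm s)-Z(b))/(1-s)$ is a martingale in $s$ with variance $\|D\|_2^2\,s/(1-s)$. Doob's inequality gives the bound.

## B Proof of Theorem 1

Let $\gamma>0$ be below a sufficiently small absolute constant, and let $k\ge1$. Take $\delta_0,K_0$ from Fact A.1 with $\theta=\gamma^2$, and set
$$u=\gamma/k,\qquad\beta=u^8,\qquad\eta=k^{-40}\min\{\gamma^{40},\ \delta_0/2,\ \gamma/(4K_0)\}\le u^{40}.$$
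Define
$$\Lambda(f)=\int_{\gamma/2}^{1-\gamma/2}\mathbb E\min\{1,m|f(x(t))|\}\,dt.$$

**Proposition B.1.** *Let $f(x)=c_0+\sum_r c_r(w_r\cdot x-b_r)_+$ have at most $k$ neurons, where the $w_r$ are probability vectors and $c_r,b_r\in\mathbb R$. Suppose that $\|f\|_\infty\le1$ and that, summing over neurons,*
$$\sum_r|c_r|\le1,\qquad\sum_r|c_r|\|w_r\|_\infty\le\gamma^2\eta.$$
*Then $\|f\|_\infty\le O(\gamma)+O(u^{-13})\sqrt m\,\Lambda(f)$.*

We prove the proposition in Sections B.1–B.4 and deduce the theorem in Section B.5.

### B.1 Separating Two Neurons

**Lemma B.2.** *Let $w,w'$ be probability vectors with entries at most $\eta$, and suppose that $\sum_{l<j}|w_l-w'_l|\ge u^3/2$. Let $b\in[\gamma/2,1-\gamma/2]$ and $b'\in\mathbb R$. With probability $1-O(u^2)$,*
$$|w\cdot x(t)-b|+|w'\cdot x(t)-b'|\ge\frac{u^6}{4\sqrt j}\qquad\text{whenever }|t-b|\le\beta.$$

*Proof.* We first choose a combination of $w$ and $w'$ whose small entries have almost no drift. Let $R=\lceil u^{-5}\rceil$. For $\alpha\in[0,2]$, put $D=w-\alpha w'$, so that $|D_l|\le2\eta$. Define $\lambda\ge0$ by letting $R\lambda^2$ be the sum of the $D_l^2$ after the $R$ largest have been removed. The set $K=\{l:|D_l|>\lambda\}$ has at most $2R$ elements.

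Let $\bar D$ be $D$ with its entries clipped to $[-\lambda,\lambda]$. The sum $\sum_l\bar D_l$ is continuous in $\alpha$ and differs from $1-\alpha$ by at most $4R\eta$. It therefore vanishes for some $\alpha$ with $|1-\alpha|\le4R\eta$. For this $\alpha$,
$$\Big|\sum_{l\notin K}D_l\Big|\le2R\lambda,\qquad\sum_{l\notin K}D_l^2\le2R\lambda^2,\qquad\sum_l\min(\lambda^2,D_l^2)\ge R\lambda^2.\tag{3}$$
For the last inequality, either the $R$ largest entries all have magnitude at least $\lambda$, or all remaining entries have magnitude below $\lambda$.

After the $R$ largest entries are removed, those with $l<j$ still have absolute sum at least $u^3/2-6R\eta\ge u^3/4$. Cauchy–Schwarz gives $R\lambda^2\ge u^6/(16j)$, and hence $\lambda\ge u^6/\sqrt j$.

Let $Y(t)=(w\cdot x(t)-b)-\alpha(w'\cdot x(t)-b')$. By Fact A.2 and (3),
$$\Pr[|Y(b)|\le\lambda]=O((\gamma R)^{-1/2})=O(u^2).$$
On the interval $|t-b|\le\beta$, the change in $Y$ has three parts.

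- An item of $K$ arrives with probability at most $4R\beta=O(u^3)$.
- The other items have drift at most $2R\lambda\beta\le\lambda/4$.
- By Fact A.3, their centered fluctuation reaches $\lambda/4$ with probability $O(R\beta)=O(u^3)$.

Thus, with probability $1-O(u^2)$, we have $|Y(t)|\ge\lambda/2$ throughout the interval. Since $\alpha\le2$, the claim follows. ∎

### B.2 Switching Times

Let $f$ be as in Proposition B.1. Order the items so that $\sum_rw_{rl}$ is non-increasing in $l$. Then
$$w_{rl}\le k/l\le1/(ul).\tag{4}$$

Fix an item $j\ge u^{-38}$. All of the following notions depend on $j$.

- An item $l$ is *large* if $l\le u^{-8}\sqrt j$. Large items precede $j$. By (4), every other item has weights at most $u^7/\sqrt j$.
- We write $s_r$ for the total $w_r$-weight of the items that are not large, and $T_r=\sum_{l\ge j}w_{rl}$. Note that $T_r\le s_r$.
- Neuron $r$ is *regular* if $\|w_r\|_\infty\le\eta$ and $T_r\ge\gamma^2$. It is *central* if, in addition, $b_r\in[\gamma/2,1-\gamma/2]$.
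- We set $\operatorname{dist}(r,r')=|b_r-b_{r'}|+\sum_{l<j}|w_{rl}-w_{r'l}|$.

Let $\rho=u^{11}/\sqrt j$. Partition time into *windows* $(t,t+\rho]$, using a grid with a uniformly random offset that is independent of the arrivals. A window is *clean* if no large item arrives in it.

Put $S_r(t)=w_r\cdot x(t)$. For central $r$, let $\tau_r$ be the arrival time of its pivot, and let $I_r$ be the window containing $\tau_r$.

**Lemma B.3.** *For central $r$, we have $\Pr[I_r\text{ is clean}]=s_r+O(\gamma^2)$. Moreover, the following hold simultaneously with probability $1-O(\gamma^2)$.*

- **(a)** *For regular $r$ and all $t$, we have $|S_r(t)-t|\le\beta$.*
- **(b)** *For central $r$ with $I_r=(t,t+\rho]$, we have $S_r(t)\le b_r-w_{rj}$ and $S_r(t+\rho)\ge b_r+w_{rj}$.*
- **(c)** *If $r,r'$ are central and $I_r=I_{r'}$ is clean, then $\operatorname{dist}(r,r')\le\gamma^3$.*

*Proof.* Since $k^2u^2=\gamma^2$, it suffices to bound the failure probability by $O(u^2)$ for each neuron and each pair.

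**Property (a).** We have $\|w_r\|_2^2\le\eta$. Fact A.3, applied from both ends of $[0,1]$ with radius $1/2$, gives failure probability $O(\eta/\beta^2)$. For central $r$, property (a) implies $|\tau_r-b_r|\le\beta$.

**Conditioning.** Fix a central $r$. Condition on $\tau_r$, the pivot, and the set of earlier items. The remaining arrival times are then independent. They are uniform on $(0,\tau_r)$ for earlier items and on $(\tau_r,1)$ for later items.

Call the conditioning *typical* if $\tau_r\in(\gamma/4,1-\gamma/4)$ and the items $l\ge j$ have $w_r$-weight at least $\gamma^3/8$ on each side of the pivot. The weight of such items arriving in $[0,\gamma/4]$ has mean at least $\gamma^3/4$ and variance at most $\eta$. The same holds for $[1-\gamma/4,1]$. By Chebyshev's inequality and (a), the conditioning is typical with probability $1-O(u^2)$. We assume a typical conditioning in the next two steps.

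**Property (b).** Consider the weight of the items $l\ge j$ that arrive in $(\tau_r-u^2\rho,\tau_r)$. Its mean $\bar w$ satisfies
$$\bar w\ge u^2\rho\,\gamma^3/8\ge u^{16}/(8\sqrt j).$$
By (4), each item $l\ge j$ has weight at most $u^{18}/\sqrt j\le8u^2\bar w$. The variance is thus at most $8u^2\bar w^2$. With probability $1-O(u^2)$, the weight is at least $\bar w/2\ge w_{rj}$. The same argument applies just after $\tau_r$. Finally, with probability $1-2u^2$, no grid point lies within $u^2\rho$ of $\tau_r$. This proves (b).

**Clean windows.** Each item other than the pivot arrives in $I_r$ with probability at most $4\rho/\gamma\le4u^{10}/\sqrt j$. The probability that some large item other than the pivot arrives there is therefore at most $4u^2$. Averaging over the conditioning and using Fact A.1 gives
$$\Pr[I_r\text{ is clean}]=\Pr[\text{the pivot is not large}]+O(u^2)=s_r+O(\gamma^2).$$

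By Markov's inequality, the items in $I_r$ other than the pivot have total weight at most $u^7/\sqrt j$, except with probability $4u^3$. In a clean window, the pivot also has weight at most $u^7/\sqrt j$. Hence, with probability $1-O(u^2)$,
$$I_r\text{ is clean}\quad\Longrightarrow\quad|S_r(t)-b_r|\le2u^7/\sqrt j\ \text{ for all }t\in I_r.\tag{5}$$

**Property (c).** Suppose that $\operatorname{dist}(r,r')>\gamma^3$. If $|b_r-b_{r'}|>\gamma^3/2$, then (a) gives $|\tau_r-\tau_{r'}|>\gamma^3/2-2\beta>\rho$, so the windows differ. Otherwise, Lemma B.2 applies. By (5), a common clean window would make its left-hand side at most $4u^7/\sqrt j$ at $t=\tau_r$. This contradicts its conclusion, since $u<1/16$. ∎

### B.3 Cancellation in the Marginal Values

Let $\partial_jf(x)=f(x\cup\{j\})-f(x\setminus\{j\})$. Then
$$\partial_jf(x)=\sum_r\nu_rh_r(x),\qquad\nu_r=c_rw_{rj},\qquad h_r(x)=\varphi\Big(\frac{w_r\cdot(x\cup\{j\})-b_r}{w_{rj}}\Big),$$
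where neurons with $w_{rj}=0$ are omitted from the sum. Each $h_r$ is monotone. It equals $0$ if $w_r\cdot x\le b_r-w_{rj}$, and $1$ if $w_r\cdot x\ge b_r+w_{rj}$. Define
$$\omega_j=\sum_r|\nu_r|,\qquad\omega_j'=\sum_{r\text{ not regular}}|\nu_r|,\qquad\Gamma_j=\int_{\gamma/2}^{1-\gamma/2}\mathbb E|\partial_jf(x(t))|\,dt.$$

**Lemma B.4.** *Suppose that the numbers $G_r\in[0,1/\gamma]$ vanish unless $b_r\in[\gamma,1-\gamma]$, and that $|G_r-G_{r'}|\le O(\gamma^{-2})\operatorname{dist}(r,r')$. Then*
$$\Big|\sum_r\nu_rs_rG_r\Big|\le O(\gamma)\,\omega_j+\frac{\omega'_j}\gamma+\frac{2\Gamma_j}{\gamma\rho}.$$

*Proof.* For a clean window $I\subseteq[3\gamma/4,1-3\gamma/4]$, let
$$G_I=\max\{G_r:r\text{ central},\ I_r=I\},$$
with $\max\emptyset=0$. For all other windows, let $G_I=0$. Put
$$X_r=\sum_{I=(t,t+\rho]}G_I\,\big(h_r(x(t+\rho))-h_r(x(t))\big).$$
Monotonicity of $h_r$ gives $X_r\in[0,1/\gamma]$.

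The sum $\sum_r\nu_rX_r$ is the same combination of the increments of $\partial_jf$. Its absolute value is at most $\frac2\gamma\sum_t|\partial_jf(x(t))|$, where $t$ ranges over the grid points in $[\gamma/2,1-\gamma/2]$. Averaging over the arrivals and the offset yields
$$\Big|\sum_r\nu_r\,\mathbb EX_r\Big|\le\frac{2\Gamma_j}{\gamma\rho}.\tag{6}$$

Assume that (a)–(c) hold. We claim that every regular $r$ satisfies
$$X_r=G_r\mathbf 1[I_r\text{ is clean}]+O(\gamma),$$
where the first term is read as $0$ if $r$ is not central.

If $r$ is not central, then (a) shows that $h_r(x(t))$ is constant on $[3\gamma/4,1-3\gamma/4]$. Thus $X_r=0=G_r$. If $r$ is central, then (b) gives $X_r=G_{I_r}$, and there are three cases.

- If $I_r$ is not clean, then $X_r=0$.
- If $I_r\not\subseteq[3\gamma/4,1-3\gamma/4]$, then $X_r=0$. Also $G_r=0$, because $|\tau_r-b_r|\le\beta$ and $\beta+\rho<\gamma/4$.
- Otherwise, (c) gives $G_{I_r}=G_r+O(\gamma)$.

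The event that one of (a)–(c) fails contributes $O(\gamma^2)/\gamma$ to the expectation. Hence, Lemma B.3 gives $\mathbb EX_r=s_rG_r+O(\gamma)$ for regular $r$. For the other neurons, $|\mathbb EX_r-s_rG_r|\le1/\gamma$. Substituting into (6) completes the proof. ∎

### B.4 Proof of Proposition B.1

Fix any bundle $x$, and let $x^{<j}$ be its restriction to the items before $j$. Then
$$f(x)-f(\emptyset)=\sum_{j\in x}\partial_jf(x^{<j}).\tag{7}$$
Since $|\partial_jf|\le\sum_r|c_r|w_{rj}\le\gamma^2\eta$, the items $j<u^{-38}$ contribute at most $\gamma^2$.

**One marginal value.** For $j\ge u^{-38}$, set
$$z_r=w_r\cdot x^{<j}-b_r,\qquad A(b)=\varphi(2-b/\gamma),$$
$$G_r=\frac{\big(1-A(b_r)-A(1-b_r)\big)\,\varphi(1+z_r/\gamma)}{\max(s_r,\gamma)}.$$
The quantities $b_r$, $z_r$ and $s_r$ are $1$-Lipschitz with respect to $\operatorname{dist}$. For $s_r$, this holds because $1-s_r$ is the weight of the large items, which precede $j$. Thus $G$ satisfies the assumptions of Lemma B.4.

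Both $h_r(x^{<j})$ and $A(b_r)+s_rG_r$ lie in $[0,1]$. They are equal if $r$ is regular, $T_r\ge\gamma$ and $|z_r|\ge2\gamma$. Indeed, if $z_r\ge2\gamma$, then $b_r\le1-2\gamma$ and both equal $1$. If $z_r\le-2\gamma$, then $b_r\ge2\gamma$ and both equal $0$.

Next, $A(b)$ is the fraction of times $t\in[\gamma,2\gamma]$ that exceed $b$. By Lemma B.3(a), every regular $r$ therefore satisfies
$$\frac1\gamma\int_\gamma^{2\gamma}\mathbb Eh_r(x(t))\,dt=A(b_r)+O(\gamma).$$
It follows that $|\sum_r\nu_rA(b_r)|\le O(\gamma)\omega_j+\omega'_j+\Gamma_j/\gamma$. Together with Lemma B.4, this gives
$$|\partial_jf(x^{<j})|\le O(\gamma)\omega_j+O(\omega_j'/\gamma)+O(u^{-12})\sqrt m\,\Gamma_j+\sum_{r:\ T_r<\gamma\text{ or }|z_r|<2\gamma}|c_r|w_{rj}.\tag{8}$$

**Summing over items.** We use four bounds.

- We have $\sum_j\omega_j\le1$.
- For fixed $r$ and $a>0$, the items $j$ with $T_r<a$ form a final segment. Their total $w_r$-weight is below $a$.
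- Neurons with $\|w_r\|_\infty>\eta$ have $\sum|c_r|\le\gamma^2$. With the previous bound, this gives $\sum_j\omega'_j\le2\gamma^2$.
- For fixed $r$, the items $j\in x$ with $|z_r|<2\gamma$ have total weight at most $4\gamma+\|w_r\|_\infty$, because each raises $z_r$ by its own weight.

Thus (7) and (8) yield
$$|f(x)-f(\emptyset)|\le O(\gamma)+O(u^{-12})\sqrt m\sum_j\Gamma_j.$$

**From marginal values to values.** Let $F_j=\min(\omega_j,|f|)$. Since $|\partial_jf|\le\omega_j$,
$$|\partial_jf(y)|\le F_j(y\cup\{j\})+F_j(y\setminus\{j\})\qquad\text{for all }y\in\mathcal X.$$
For $t\in[\gamma/2,1-\gamma/2]$, the $\mu_t$-expectation of the right-hand side is at most $\frac2\gamma\mathbb EF_j(x(t))$. Moreover, $\sum_jF_j\le\min(1,m|f|)$. Hence $\sum_j\Gamma_j\le2\Lambda(f)/\gamma$.

Finally, $\|f\|_\infty\le1$ implies $\min_x|f(x)|\le2\Lambda(f)$. The proposition follows from
$$\|f\|_\infty\le\min_x|f(x)|+2\max_x|f(x)-f(\emptyset)|.\qquad∎$$

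### B.5 Completing the Proof of Theorem 1

Let $f=(v-v')/4$ and $k=4d$, and let $\gamma$ be a sufficiently small absolute multiple of $\varepsilon$. Write $\varphi(z)=z_+-(z-1)_+$ and normalize the weight vectors. Then $f$ has the form in Proposition B.1, with
$$\|f\|_\infty\le1,\qquad\sum_r|c_r|\le1,\qquad\sum_r|c_r|\|w_r\|_\infty\le\kappa.$$
Also, $\Lambda(f)\le\mathbb E_\mu\min\{1,m|v-v'|\}$. If $\kappa\le\gamma^2\eta$, the proposition gives the first part of the theorem. Note that $\gamma^2\eta$ is $d^{-40}$ times a positive function of $\varepsilon$.

For arbitrary $\kappa$, let $H$ be the set of items with $w_{rl}>\gamma^2\eta$ for some $r$. Then $|H|\le k/(\gamma^2\eta)$. Choose $x^*$ maximizing $|f|$, and let $f'(x)$ be the value of $f$ after the coordinates in $H$ are overwritten by those of $x^*$.

Absorb these coordinates into the biases, move constant neurons into $c_0$, and normalize again. The function $f'$ then satisfies all assumptions of Proposition B.1, and $\|f'\|_\infty=\|f\|_\infty$.

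For $t\in[\gamma/2,1-\gamma/2]$, the bundle $x(t)$ agrees with $x^*$ on $H$ with probability at least $(\gamma/2)^{|H|}$. Hence $\Lambda(f')\le(2/\gamma)^{|H|}\Lambda(f)$. This proves the inequality with
$$C=O(u^{-13})\,(2/\gamma)^{k/(\gamma^2\eta)},$$
which is at most $\exp(d^{41}/\kappa_\varepsilon)$ if $\kappa_\varepsilon$ is small enough. ∎

## C Proof of Theorem 2

We first bound the VC dimension of the sets $\{x:v(x)-v'(x)>\zeta\}$, where $v,v'\in\mathcal S(d,\kappa)$ and $\zeta\in\mathbb R$. Let $k=4d$ and $P=k(m+1)+1$.

On $s\ge P$ points, the $k$ ReLUs have at most $(es/(m+1))^{k(m+1)}$ joint activation patterns. Given a pattern, $v(x)-v'(x)-\zeta$ is linear in the $P$ parameters $(c_rw_r,c_rb_r)_r$ and $\zeta$. It therefore induces at most $(es/P)^P$ subsets. Shattering requires $2^s\le(e(k+1)s/P)^{2P}$, so the VC dimension is $\Delta=O(dm\log(2d))$.

By the net theorem [Blumer et al., 1989], a sample of size
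$$O\big(\pi^{-1}(\Delta\log(1/\pi)+\log(1/\delta))\big)$$
meets every such set of measure greater than $\pi$, with probability at least $1-\delta$. Take $\pi=\varepsilon/(2C\sqrt m)$.

Given $v$ and $v'$, let $\zeta=\max_{x\in Q}|v(x)-v'(x)|$. The sample misses both $\{v-v'>\zeta\}$ and $\{v'-v>\zeta\}$. Hence
$$\mathbb E_\mu\min\{1,m|v-v'|\}\le2\pi+m\zeta,$$
and Theorem 1 gives (1). ∎

## D Proofs of the Lower Bounds

For non-zero $w\ge0$ and $b\ge0$, we have
$$(w\cdot x-b)_+=\|w\|_1\,\varphi\big((w\cdot x-b)/\|w\|_1\big)\qquad\text{on }\mathcal X.$$
We may therefore use such ReLUs as MVNN neurons without changing the norm or the grain.

### D.1 Proof of Theorem 3, Part 1

We use the partial coloring theorem of Lovett and Meka [2015], in its limiting form. Let $y_i\in\mathbb R^m$ and $\lambda_i\ge0$ satisfy $\sum_ie^{-\lambda_i^2/16}\le m/16$. Then some $D\in[-1,1]^m$ has at least $m/2$ entries in $\{-1,1\}$ and satisfies $|D\cdot y_i|\le\lambda_i\|y_i\|_2$ for all $i$.

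By averaging, there is $b\in[m/3,2m/3]$ with
$$\sum_{x\in Q}e^{-(|x|-b)^2/(16m)}\le\frac{22|Q|}{\sqrt m}\le\frac m{16}-1.$$
Apply the theorem to the vectors $x\in Q$ with $\lambda_x=\big||x|-b\big|/\sqrt m$, and to the all-ones vector with $\lambda=0$. We obtain $D$ with
$$\sum_lD_l=0,\qquad\|D\|_1\ge m/2,\qquad|D\cdot x|\le\big||x|-b\big|\ \text{ on }Q.$$
Define
$$v(x)=\frac{(|x|-b)_+}m,\qquad v'(x)=\frac{(|x|+D\cdot x-b)_++(|x|-D\cdot x-b)_+}{2m}.$$
Both functions lie in $\mathcal S(2,2/m)$. Their difference is
$$v'(x)-v(x)=\frac{\big(|D\cdot x|-\big||x|-b\big|\big)_+}{2m},$$
which vanishes on $Q$.

The sum of the $s$ largest entries of $D$ is concave in $s$, vanishes at $s=0$ and $s=m$, and has maximum at least $m/4$. At $s=\lfloor b\rfloor\in[m/4,3m/4]$, it is therefore at least $m/16$. On the corresponding bundle, $v'-v\ge(m/16-1)/(2m)\ge1/40$. ∎

### D.2 Proof of Theorem 3, Part 2

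Let $R=p^2$. For uniform $\sigma\in\{-1,1\}^m$, Hoeffding's inequality gives $\Pr[|\sigma\cdot x|>R]\le2e^{-p/2}$ for every $x$. We can thus fix $\sigma$ such that $y=\sigma\cdot x$ satisfies $|y|\le R$ on $Q$. Put
$$\Psi(z)=\Big(\frac{2R\operatorname{dist}(z,\mathbb Z)}m\Big)^6,\qquad f(x)=\Big(\frac ym\Big)^6-\Psi\Big(|x|+\frac y{2R}\Big).$$
Since $|x|$ is an integer, $f$ vanishes on $Q$. Some bundle has $|y|\ge m/2$, and there $f\ge2^{-6}-p^{-6}\ge2^{-6}-3^{-6}$.

It remains to represent $f$. Suppose that $w\ge0$, that $w\cdot x$ takes $s$ values, and that $\psi(0)=0$. Linear interpolation writes $\psi(w\cdot x)$ as a signed sum of at most $s$ terms $c_r(w\cdot x-b_r)_+$ with $b_r\ge0$. Their total norm $\|w\|_1\sum_r|c_r|$ is at most
$$\|w\|_1\big(\sup|\psi'|+\operatorname{TV}(\psi')\big),$$
where the supremum and the total variation are taken over $[0,\|w\|_1]$.

For the second term of $f$, the weights $1\pm1/(2R)$ sum to at most $2m$, and $s=O(mR)=O(p^5)$. Both $|\Psi'|$ and the variation of $\Psi'$ per period are $O(p^{-6})=O(m^{-2})$. The total norm is thus $O(1)$.

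For the first term, the sixth finite difference gives
$$\Big(\frac ym\Big)^6=\frac1{720}\sum_{r=-3}^3(-1)^{r+3}\binom6{r+3}\Big(\frac{9|x|+ry}m\Big)^6.$$
Each summand has weights in $[6/m,12/m]$, needs $O(m)$ ReLUs, and has total norm $O(1)$.

All weight vectors used satisfy $\|w\|_\infty\le2\|w\|_1/m$. Collect the positive terms in $v$ and the negated negative terms in $v'$, and divide both by a sufficiently large absolute constant. ∎

### D.3 Proof of Theorem 4

We use the standard technique of hiding a random partition, as in Mirrokni et al. [2008]. For $T\subseteq M$ with $|T|=m/2$, write
$$s=|x\cap T|/m,\qquad s'=|x\setminus T|/m,\qquad h(x)=\varphi\big(2(s+s')-\tfrac12\big).$$
The function $h$ does not depend on $T$, and $h(a_1)+h(a_2)\le1$ for disjoint bundles. For the two classes, define
$$v_T=h+\varphi\big(2(s-s')-\tfrac12\big)\qquad\text{and}\qquad v_T=\varphi\Big(h+\varphi\big(8s-\tfrac72\big)\Big),$$
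respectively.

The first function equals $\max(h,4s-1)$, so it is monotone. Indeed, if $s-s'>1/4$, then $s+s'\in(1/4,3/4)$, both neurons are in their linear range, and $v_T=4s-1\ge h$. Otherwise, $v_T=h\ge4s-1$.

In both cases, $v_T(T)=1$ and $v_T\le1$. Moreover, $v_T=h$ whenever $|s-s'|\le1/8$. For the second function, this holds because $s>7/16$ then forces $s+s'>3/4$ and $h=1$.

Draw $T$ uniformly and give the bidders $v_T$ and $v_{M\setminus T}$, so that $V^*=2$. By Hoeffding's inequality for sampling without replacement, any fixed bundle has $|s-s'|>1/8$ with probability at most $2e^{-m/128}$.

Fix the algorithm's random bits and answer all queries according to $h$. This determines at most $q$ queried bundles and two allocated bundles, independently of $T$. With probability at least $1-2(q+2)e^{-m/128}$, all of them satisfy $|s-s'|\le1/8$. In that event, the actual run is the same and has welfare at most $1$.

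The expected efficiency is therefore at most $\frac12+(q+2)e^{-m/128}$ on average over $T$, and hence for some $T$. ∎
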